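# A short proof of the SAMPLEVR convergence bound by shifting the reference point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theorem 2 of [1] bounds the expected training loss of SAMPLEVR after one epoch on a smooth, strongly convex objective. Its proof uses two premises that the statement omits: convex components and a conditionally unbiased update. Under these premises, this note proves the bound with smaller constants and a wider range of learning rates. The proof needs no variance estimate for the SVRG direction, because the squared step cancels when distances are measured from a shifted point. Counterexamples show that neither premise can simply be dropped. In particular, the printed bound is false in general if one batch is reused throughout an epoch. For that case the same argument gives a corrected bound.

| Symbols | Meanings |
|---|---|
| $n,\ k$ | the number of instances and the batch size |
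| $s,\ t,\ m$ | the epoch index, the step index and the epoch length |
| $\alpha,\ \epsilon$ | the parameters that determine $k$ |
| $\omega_t,\ \tilde\omega,\ \omega_*$ | the iterate, the snapshot and the minimiser |
| $\Delta(\omega)$ | the gap $F(\omega)-F(\omega_*)$ |
| $g$ | the gradient $\nabla F(\tilde\omega)$ |
| $\gamma_t,\ \nu_t$ | the exact SVRG direction and the batch error |
| $\eta,\ \theta$ | the learning rate, and $\theta=2L\eta$ |
| $\delta,\ \delta_0$ | the rate in [1] and the rate proved here |
| $\mathbb E_t$ | expectation given all draws made before step $t$ |

Figure 1: The main symbols of this note.

## Symbol notations

Figure 1 collects the notation, which mostly follows [1]. Inner products and norms are Euclidean.

## Proofs

The problem is to minimise over $\mathbb R^p$ the function

$$F(\omega)=\frac1n\sum_{i=1}^n f_i(\omega)+R(\omega)=\frac1n\sum_{i=1}^n\phi_i(\omega),\qquad \phi_i=f_i+R, \tag{1}$$

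where all functions are differentiable. The proof in [1] treats $F$ as the average of its components, so $R$ is included in each component here.

Epoch $s\ge1$ starts at $\omega_0=\tilde\omega=\tilde\omega_s$. Step $t$ uses an index $i_t$, uniform given the past, and a set $S_t$ of $k$ distinct indices:

$$\begin{aligned}
\omega_{t+1}&=\omega_t-\eta(\gamma_t+\nu_t),\\
\gamma_t&=\nabla\phi_{i_t}(\omega_t)-\nabla\phi_{i_t}(\tilde\omega)+g,\qquad
\nu_t=\frac1k\sum_{j\in S_t}\nabla\phi_j(\tilde\omega)-g .
\end{aligned} \tag{2}$$

The vector $g$ cancels in the update and is never computed. The next snapshot is an independent uniform choice among $\omega_0,\dots,\omega_{m-1}$. The batch size is $k=-s\log(\alpha/2)/\epsilon$, rounded up and capped at $n$, where $0<\alpha<1$ and $\epsilon>0$.

**Assumption 1.** *Each $\phi_i$ is convex and satisfies, for all $\omega,\omega'$,*

$$\phi_i(\omega')\le\phi_i(\omega)+\langle\nabla\phi_i(\omega),\omega'-\omega\rangle+\frac L2\|\omega'-\omega\|^2 .$$

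*Also, $\|\nabla f_i(\tilde\omega)\|\le L$ at every snapshot.*

**Assumption 2.** *$F$ is $\mu$-strongly convex, with $\mu>0$.*

**Assumption 3.** *The update is unbiased: $\mathbb E_t(\gamma_t+\nu_t)=\nabla F(\omega_t)$, or equivalently $\mathbb E_t\nu_t=0$.*

Assumptions 1 and 2 imply $\mu\le L$. The proof in [1] uses all three assumptions. It needs convexity to conclude that a stationary point of its auxiliary function is a minimum, and it invokes Assumption 3 after its display (8).

Theorem 2 of [1] asserts the following. If

$$\frac1{12L}\left(1-\sqrt{1-\frac{24L}{\mu m}}\right)<\eta<\frac1{12L}\left(1+\sqrt{1-\frac{24L}{\mu m}}\right), \tag{3}$$

then $\delta=\frac{1+4L\mu m\eta^2}{\mu m\eta(1-2\eta L)}<1$ and

$$\mathbb E\Delta(\tilde\omega_{s+1})\le\delta\,\mathbb E\Delta(\tilde\omega_s)+\frac{8(\epsilon n+s\log\frac\alpha2)^2L^2\eta}{\epsilon^2n^2(1-2\eta L)}. \tag{4}$$

Condition (3) is equivalent to $\mu m\eta(1-6L\eta)>1$. This gives $0<\eta<1/(6L)$ and $\delta<1$, so it remains to prove (4).

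**Lemma 1.** *Under Assumption 1, $\|\nu_t\|\le2L(1-k/n)$.*

*Proof.* If $k=n$, then $\nu_t=0$. Otherwise $\nu_t=(1-k/n)(a-b)$, where $a$ and $b$ are the averages of $\nabla f_j(\tilde\omega)$ over $S_t$ and over its complement. Both have norm at most $L$. □

**Theorem 1.** *Under Assumptions 1–3, for every $m\ge1$ and $0<\eta<1/(2L)$,*

$$\mathbb E\Delta(\tilde\omega_{s+1})\le\delta_0\,\mathbb E\Delta(\tilde\omega_s)+4\eta L^2\Big(1-\frac kn\Big)^2,\qquad \delta_0=\frac1{\mu m\eta}+2L\eta . \tag{5}$$

*In particular, (4) holds throughout the range (3).*

*Proof.* Put

$$z=\tilde\omega-g/L,\qquad u=(1-\theta)\omega_*+\theta z,\qquad h_t(\omega)=\phi_{i_t}(\omega)+\langle g-\nabla\phi_{i_t}(\tilde\omega),\omega\rangle .$$

Then $\nabla h_t(\omega_t)=\gamma_t$, $\nabla h_t(\tilde\omega)=g$ and $\mathbb E_th_t=F$. Bound $h_t(\tilde\omega+\gamma_t/L)$ below by convexity at $\omega_t$, and above by smoothness at $\tilde\omega$:

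$$h_t(\omega_t)+\Big\langle\gamma_t,\tilde\omega+\frac{\gamma_t}L-\omega_t\Big\rangle\le h_t(\tilde\omega)+\frac{\langle g,\gamma_t\rangle}L+\frac{\|\gamma_t\|^2}{2L}.$$

Rearranged and multiplied by $\theta=2L\eta$, this reads

$$\eta\|\gamma_t\|^2\le\theta\langle\gamma_t,\omega_t-z\rangle+\theta\,[h_t(\tilde\omega)-h_t(\omega_t)]. \tag{6}$$

Write $d_t=\|\omega_t-u\|^2$ and $r_t=\eta\|\nu_t\|^2-\langle\nu_t,\omega_t-u\rangle$. For every outcome of the sampling,

$$\begin{aligned}
\frac{d_{t+1}-d_t}{2\eta}&\le-\langle\gamma_t,\omega_t-u\rangle+\eta\|\gamma_t\|^2+r_t\\
&\le-(1-\theta)\langle\gamma_t,\omega_t-\omega_*\rangle+\theta\,[h_t(\tilde\omega)-h_t(\omega_t)]+r_t .
\end{aligned} \tag{7}$$

The first line expands the square and uses $\|\gamma_t+\nu_t\|^2\le2\|\gamma_t\|^2+2\|\nu_t\|^2$. The second line follows from (6) and the definition of $u$.

Now take expectations. Convexity gives $\mathbb E_t\langle\gamma_t,\omega_t-\omega_*\rangle\ge\Delta(\omega_t)$, and the bracket has conditional mean $\Delta(\tilde\omega)-\Delta(\omega_t)$. Assumption 3 and Lemma 1 give $\mathbb E_tr_t\le4\eta L^2(1-k/n)^2$. Averaging over $t=0,\dots,m-1$ and dropping $d_m\ge0$ yields

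$$\mathbb E\Delta(\tilde\omega_{s+1})\le\frac{\mathbb Ed_0}{2m\eta}+\theta\,\mathbb E\Delta(\tilde\omega)+4\eta L^2\Big(1-\frac kn\Big)^2. \tag{8}$$

The vector $\omega_0-u$ is a convex combination of $\tilde\omega-\omega_*$ and $g/L$. Each of these has squared norm at most $2\Delta(\tilde\omega)/\mu$: the first by strong convexity, and the second because $0\le\Delta(z)\le\Delta(\tilde\omega)-\|g\|^2/(2L)$ and $\mu\le L$. Hence $d_0\le2\Delta(\tilde\omega)/\mu$, and (8) gives (5).

Finally, $\delta_0\le\delta$ and $(1-k/n)^2\le(\epsilon n+s\log\frac\alpha2)^2/(\epsilon n)^2$, so (5) implies (4). □

*Earlier work.* The proof in [1] adapts that of Johnson and Zhang [2], whose argument is also the one in the recent short exposition [3]. That argument has four steps before telescoping:

1. Bound the mean squared differences between component gradients and their values at $\omega_*$.
2. Split the update around those values.
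3. Apply the variance identity to bound the second moment of the update.
4. Absorb the resulting multiple of $\Delta(\omega_t)$, which produces the denominator $1-2\eta L$.

Here (6) and the choice of $u$ replace these steps, at the price of one descent inequality for $F$. When $k=n$, the factor 2 used in (7) is also unnecessary. The same proof with $\theta=L\eta$ then gives exact SVRG the factor $1/(\mu m\eta)+L\eta$ for all $0<\eta<1/L$.

The function $h_t$ and the telescoping come from [2]. Inequality (6) is a weak form of co-coercivity, proved by the usual test-point device [4, Theorem 2.1.5]. Allen-Zhu [5] compares the iterate directly with the snapshot and cancels the resulting inner product by a momentum term in the algorithm. Here the cancellation comes from moving the reference point in the analysis. I have not found this choice of $u$ in earlier work.

*Reusing the batch.* Assumption 3 holds if a fresh uniform batch is drawn at each step, or if $k=n$. However, the count of $k+m$ gradients per epoch in [1] indicates a single batch per epoch, and then $\mathbb E_t\nu_t$ is generally nonzero. Lei and Jordan [6, footnote 18] report and correct the same oversight in an earlier version of their own paper, which uses geometric epoch lengths. For fixed epoch lengths, Babanezhad et al. [7] and Shah et al. [8] handle the bias by assuming a bound on the iterates' distance from $\omega_*$. Inequality (7) handles it without that assumption.

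**Theorem 2.** *Let Assumptions 1 and 2 hold, with $n\ge2$ and $0<\eta<1/(2L)$. Suppose that one uniform $k$-subset, independent of the past, is used throughout the epoch. Then*

$$\mathbb E\Delta(\tilde\omega_{s+1})\le\delta_0\,\mathbb E\Delta(\tilde\omega_s)+\Big(\eta+\frac1{2\mu(1-2L\eta)}\Big)\sigma^2,\qquad\sigma^2=\frac{(n-k)L^2}{k(n-1)}. \tag{9}$$

*In the range (3), the printed bound (4) holds if $k=n$ or $\min\{k,n-k\}\ge1/(2\mu\eta)$.*

*Proof.* Write $\nu$ for the common value of the $\nu_t$, and condition on $\tilde\omega$. The vectors $\nabla\phi_j(\tilde\omega)-g$ are the centred versions of $\nabla f_j(\tilde\omega)$, so their mean squared norm $V$ is at most $L^2$. They sum to zero, so the mean inner product over distinct pairs is $-V/(n-1)$. This gives the standard sampling formulas

$$\mathbb E\nu=0,\qquad\mathbb E\|\nu\|^2=\frac1{k^2}\Big(kV-\frac{k(k-1)V}{n-1}\Big)=\frac{(n-k)V}{k(n-1)}\le\sigma^2. \tag{10}$$

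The point $u$ depends only on $\tilde\omega$. Thus $\mathbb Er_t\le\eta\sigma^2-\mathbb E\langle\nu,\omega_t-\omega_*\rangle$.

Inequality (7) did not use Assumption 3. Take its expectation as before, but now use strong convexity:

$$\mathbb E_t\langle\gamma_t,\omega_t-\omega_*\rangle\ge\Delta(\omega_t)+\frac\mu2\|\omega_t-\omega_*\|^2 .$$

The extra quadratic term absorbs the bias, since completing the square gives

$$-\langle\nu,\omega_t-\omega_*\rangle-\frac{(1-\theta)\mu}2\|\omega_t-\omega_*\|^2\le\frac{\|\nu\|^2}{2\mu(1-\theta)}.$$

Hence (8) holds with the last term of (9) in place of its own. The bound on $d_0$ then proves (9).

If $k=n$, then $\sigma=0$ and (4) follows. For $k<n$, write

$$\sigma^2=\frac{L^2(1-k/n)^2}{q},\qquad q=\frac{k(n-k)(n-1)}{n^2},\qquad\frac14\le\frac q{\min\{k,n-k\}}\le1. \tag{11}$$

In the range (3), the coefficient of $\sigma^2$ in (9) is at most $\frac1{6\mu}+\frac3{4\mu}<\frac1\mu$. The condition on $k$ gives $q\ge1/(8\mu\eta)$. The last term of (9) is therefore at most $8\eta L^2(1-k/n)^2$, and (4) follows. □

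The last theorem shows that (4) cannot be proved with either of the two omitted premises simply removed. It also shows that the batch threshold in Theorem 2 is optimal up to a factor of 12.

**Theorem 3.**

*(a) Let $n$ be even, $0<\mu\le L$, $0<\eta<1/(6L)$ and $1\le\min\{k,n-k\}\le1/(24\mu\eta)$. There is an instance satisfying Assumptions 1 and 2 on which, with a reused batch and all sufficiently large $m$, (3) holds and (4) fails.*

*(b) If convexity of the components is removed from Assumption 1, then (4) can fail although (3) and the rest of Assumptions 1–3 hold.*

*Proof.* In both parts take $p=1$, $s=1$, $\epsilon=\log(2/\alpha)/k$ and $R(\omega)=\mu\omega^2/2$. The $f_i$ will sum to zero, so $F=R$ and $\omega_*=0$. Any fixed $\eta\in(0,1/(6L))$ satisfies (3) once $m$ is large.

(a) Let half of the $f_i$ be $L\omega$ and the other half $-L\omega$, and start at $\tilde\omega_1=0$. Equality holds in (10), and the update is $\omega_{t+1}=(1-\mu\eta)\omega_t-\eta\nu$. Therefore

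$$\mathbb E\Delta(\tilde\omega_2)=\frac{\sigma^2}{2\mu}\cdot\frac1m\sum_{t=0}^{m-1}\big(1-(1-\mu\eta)^t\big)^2\longrightarrow\frac{\sigma^2}{2\mu}\qquad(m\to\infty).$$

By (11), this limit is at least $12\eta L^2(1-k/n)^2$. The right side of (4) equals $8\eta L^2(1-k/n)^2/(1-2L\eta)$, which is strictly smaller.

For example, take $n=2$, $k=L=\mu=1$, $\eta=1/100$ and $m=1000$. Every summand with $t\ge100$ exceeds $1/4$. So the left side of (4) exceeds $0.11$, while the right side is $1/49$.

(b) Take $n=k=2$, $L=2$, $\mu=1/100$ and $\eta=1/20$, so that $\nu_t=0$. Let $f_1=H$ and $f_2=-H$, where $H(\omega)=\omega^2/2$ on $[-1,1]$ and $H(\omega)=|\omega|-1/2$ elsewhere. All the assumptions except convexity of $\phi_2$ hold.

Given $m$, choose $\tilde\omega_1\ne0$ so small that every iterate of the epoch lies in $[-1,1]$. Then $x_t=\omega_t/\tilde\omega_1$ satisfies

$$x_0=1,\qquad x_{t+1}=(1-\mu\eta)x_t\pm\eta(x_t-1),$$

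with independent fair signs. It follows that $\operatorname{Var}x_2>0$ and

$$\operatorname{Var}x_{t+1}=(1-\mu\eta)^2\operatorname{Var}x_t+\eta^2\,\mathbb E(x_t-1)^2\ge1.0015\operatorname{Var}x_t .$$

Thus $\mathbb E\Delta(\tilde\omega_2)/\Delta(\tilde\omega_1)=\frac1m\sum_{t<m}\mathbb Ex_t^2$ tends to infinity with $m$. Inequality (4) would bound this ratio by $\delta<1$. □
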